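# A short proof of the influence function formula for penalized M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avella-Medina (2017) defines the influence function of a nondifferentiable penalized M-estimator as a limit over smoothed penalties. His main result states that the limit does not depend on the smoothing, and gives its form. We show that this result is false as stated, and we give a short elementary proof of a corrected version for the same losses and the same lasso and group lasso type penalties. The correction consists of strict complementarity and a curvature condition on the smoothing, and neither can be dropped. The proof subtracts two first-order conditions and rescales the resulting linear system. It also identifies the limit with Hampel's influence function.

**Keywords:** group lasso; influence function; lasso; robust statistics; smoothing; strict complementarity

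## 1. Introduction

The influence function of Hampel [4] measures the first-order response of a statistical functional to contamination. For an M-estimator it is found by differentiating the estimating equation. Sparse estimators resist this calculation, because their penalties have a kink exactly where some of the coefficients lie.

Avella-Medina [1] proposed to replace the penalty $p$ by smooth penalties $p_m$ and to take the limit of the resulting influence functions. His main result has two parts. Proposition 1 of [1] asserts that all sequences converging to $p$ in the Sobolev space $W^{2,2}$ give the same limit. Propositions 2 and 3 compute that limit for lasso and group lasso type penalties. The argument uses the implicit function theorem, Berge's maximum theorem, partitioned inverses and a separate calculation for each type of penalty. Later work has relied on this framework (e.g., Werner [11], Ghosh *et al.* [3]).

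**The result cannot be proved as printed, because it is false.** Indeed, the two smoothings used in the proofs of [1] give different limits for the one-dimensional lasso (Section 4). Our goal is therefore a corrected statement with as simple a proof as possible.

Several earlier results are close to ours. Öllerer *et al.* [7] obtain the influence function of the least squares lasso, both directly and through the smoothing $t\tanh(mt)$. Rahnama Rad and Maleki [8, Theorem 1] pass to the limit in a smoothed leave-one-out formula for the $\ell_1$ penalty. They use the lasso smoothing of [1] and the strict complementarity condition that we adopt. Wang *et al.* [10] treat kernel smoothing of separable penalties in the same context. In optimization, the approximation of sensitivities through smooth surrogate problems goes back at least to Fiacco [2], and rescaling the divergent block of a Hessian is a familiar device for barrier methods. Differentiability of the unsmoothed minimizer under strict complementarity is also known (Lewis [5], Vaiter *et al.* [9]). We claim no novelty for the formula or for that condition, and our proofs use none of these results.

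What we add is the following. First, we let the smoothing and the contamination vanish simultaneously. One linear system then gives the existence of the limiting influence function, its form, its independence of the smoothing and its agreement with Hampel's definition. Second, we isolate the one property of the smoothing that matters, so that lasso and group penalties, convex or not, are handled together. Third, we show by counterexamples why the added hypotheses are needed.

Section 2 states the main theorem and Section 3 extends it to the adaptive lasso. Section 4 contains the counterexamples. Section 5 treats the distributional derivative and Section 6 discusses the scope of the results. The proofs are in Section 7.

## 2. Penalized M-estimators and influence functions

### 2.1. Background

Fix a distribution $F$, a point $z$ and a loss $L$, with parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$. Put $R(\theta)=E_F[L(Z,\theta)]$, $\psi(z,\theta)=\nabla_\theta L(z,\theta)$ and $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_z$, where $\Delta_z$ is the point mass at $z$. We write $T(F_\varepsilon;p)$ for a minimizer of

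$$R(\theta)+\varepsilon\{L(z,\theta)-R(\theta)\}+p(\theta) \tag{2.1}$$

over a ball $K\subset\Theta$. The restriction to a ball is also made in [1]. We take it closed so that minimizers exist. Throughout, $R$, $L(z,\cdot)$ and all penalties are continuous on $K$, the tuning parameter is absorbed in $p$, and $\|\cdot\|$ is the Euclidean norm.

Let $T(F_\varepsilon)=T(F_\varepsilon;p)$ and $\theta^*=T(F)$. Hampel's influence function is

$$\mathrm{IF}(z;F,T)=\lim_{\varepsilon\downarrow0}\frac{T(F_\varepsilon)-T(F)}{\varepsilon}. \tag{2.2}$$

Given approximating penalties $p_m$, set

$$D(m,\varepsilon)=\frac{T(F_\varepsilon;p_m)-T(F;p_m)}{\varepsilon}.$$

The limiting influence function of [1] is

$$\lim_{m\to\infty}\mathrm{IF}_{p_m},\qquad\text{where }\ \mathrm{IF}_{p_m}=\lim_{\varepsilon\downarrow0}D(m,\varepsilon). \tag{2.3}$$

### 2.2. Limiting influence function

The only auxiliary fact we need is the standard continuity property of minimizers.

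**Lemma 1.** *Let $\Lambda_n\to\Lambda$ uniformly on $K$, where $\Lambda$ is continuous and has a unique minimizer. Then any minimizers of $\Lambda_n$ converge to that of $\Lambda$.*

We say that $D$ has the *joint limit* $\ell\in\mathbb R^d$ if $D(m,\varepsilon)\to\ell$ as $m\to\infty$ and $\varepsilon\downarrow0$ at arbitrary relative rates. This notion gives a uniqueness statement for every continuous penalty.

**Proposition 1.** *Suppose that $T(F_\varepsilon)$ is unique for small $\varepsilon\ge0$, that $p_m\to p$ uniformly on $K$, and that $\mathrm{IF}_{p_m}$ exists for large $m$. If $D$ has a joint limit, then (2.2) and (2.3) exist and equal it. In particular, all such sequences have the same limiting influence function.*

The substantive task is to show that the joint limit exists and to find it. We do so for

$$p(\theta)=q(\theta)+\sum_{g=1}^G f_g\big(\|\theta_{(g)}\|\big),\qquad p_m(\theta)=q_m(\theta)+\sum_{g=1}^G f_g\big(s_m(\|\theta_{(g)}\|)\big). \tag{2.4}$$

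Here the $\theta_{(g)}$ are disjoint subvectors of $\theta$, $q_m\to q$ in $C^2(K)$, and $s_m$ is a smoothing of the absolute value. Each $f_g$ is continuous on $[0,\infty)$ and $C^2$ near $\|\theta^*_{(g)}\|$, with one-sided derivatives at $0$.

Call the group $g$ *null* if $\theta^*_{(g)}=0$. The block subscript 2 refers to the coordinates in null groups, and the subscript 1 to all others. Either block may be empty. Let $\tilde p$ and $\tilde p_m$ be the penalties (2.4) without the terms $f_g$ of the null groups, and put

$$M=\nabla^2R(\theta^*),\qquad S=M+\nabla^2\tilde p(\theta^*).$$

Our assumptions are as follows.

**(B1)** For $p$ and for each $p_m$, the minimizer at $\varepsilon=0$ is unique and interior to $K$. Near that point $R$ is twice differentiable and $L(z,\cdot)$ is differentiable. At that point $\nabla^2R$ and $\psi(z,\cdot)$ are continuous.

**(B2)** $S_{11}$ is invertible.

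**(B3)** $\|\nabla_{(g)}(R+q)(\theta^*)\|<f_g'(0)$ for every null group $g$.

**(B4)** The functions $s_m:\mathbb R\to[0,\infty)$ are even and $C^2$, and:

(i) $s_m\to|\cdot|$ locally uniformly on $\mathbb R$, while $s_m'\to1$ and $s_m''\to0$ locally uniformly on $(0,\infty)$;

(ii) $\kappa_m(c):=\inf\{s_m''(t):|s_m'(t)|\le c\}\to\infty$ for every $c\in(0,1)$.

Condition (B1) is the part of (A1)–(A3) of [1] that we use. Condition (B2) is implicit in [1], since the formula there inverts $S_{11}$. The corrections are (B3) and (B4). Condition (B3) is strict complementarity: the weak inequality holds automatically at a minimizer. Condition (B4) replaces Sobolev convergence and involves neither the model nor the estimator.

**Theorem 1.** *For the penalties (2.4), assume (B1)–(B4). Then $\mathrm{IF}_{p_m}$ exists for large $m$, and both the joint limit of $D$ and the limiting influence function (2.3) equal*

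$$-\begin{pmatrix}S_{11}^{-1}&0\\0&0\end{pmatrix}\big(\psi(z,\theta^*)+\nabla\tilde p(\theta^*)\big). \tag{2.5}$$

*In particular, (2.3) does not depend on $\{s_m\}$ or $\{q_m\}$. If $T(F_\varepsilon)$ is unique for small $\varepsilon$, then (2.5) is also Hampel's influence function (2.2).*

With $G=0$, this gives Proposition 1 of [1] with $C^2$ in place of $W^{2,2}$. Section 4.1 shows that no space $W^{2,k}$ with $k<\infty$ would do.

**Remark 2.1.** Condition (B4) is quick to check. The smoothing used for the lasso in [1] is

$$s_m(t)=\frac2m\log(e^{mt}+1)-t. \tag{2.6}$$

It satisfies $0\le s_m(t)-|t|\le2/m$, $s_m'(t)=\tanh(mt/2)$ and $s_m''=\frac m2\{1-(s_m')^2\}$. Hence (i) holds and $\kappa_m(c)=m(1-c^2)/2$.

Two other common choices plainly satisfy (i), and they also satisfy (ii). For $s_m(t)=\sqrt{t^2+m^{-2}}$ we have $s_m''=m\{1-(s_m')^2\}^{3/2}$. For $s_m(t)=t\tanh(mt)$ we have $|s_m'|\ge1$ when $|mt|\ge1$, and $s_m''\ge2m(1-\tanh1)/\cosh^21$ otherwise.

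**Example 1 (Lasso type penalties).** Take $q=0$ and groups of size one. Then block 1 consists of the nonzero coefficients, and

$$S_{11}=M_{11}+\operatorname{diag}\{f_j''(|\theta_j^*|)\},\qquad \partial_j\tilde p(\theta^*)=f_j'(|\theta_j^*|)\operatorname{sgn}(\theta_j^*).$$

Thus (2.5) is the formula of Proposition 2 in [1]. It covers the lasso. It covers scad whenever no $|\theta_j^*|$ lies at one of its two knots, where the formula is undefined.

**Example 2 (Group lasso type penalties).** Take $q=0$. For a group that is not null, write $r=\|\theta^*_{(g)}\|$ and $e=\theta^*_{(g)}/r$. The corresponding blocks of $\nabla\tilde p(\theta^*)$ and $\nabla^2\tilde p(\theta^*)$ are

$$f_g'(r)\,e\qquad\text{and}\qquad f_g''(r)\,ee^T+\frac{f_g'(r)}r\,(I-ee^T).$$

This gives Proposition 3 of [1] with its Hessian block corrected. The block printed there is proportional to $f_g''$, so it would vanish for the group lasso.

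## 3. Two-stage penalized M-estimators

The same argument handles estimated weights. Consider a first stage satisfying the hypotheses of Theorem 1. Denote its value at $F$ by $\eta^*$, its limiting influence function by $v$, and its $m$th smoothed version at $F_\varepsilon$ by $\eta_m^\varepsilon$. The second stage uses

$$p(\theta,\eta)=\lambda\sum_{j=1}^d w(|\eta_j|)\,|\theta_j|,\qquad p_m(\theta,\eta)=\lambda\sum_{j=1}^d w\big(s_m(\eta_j)\big)\,s_m(\theta_j),$$

where $T(F_\varepsilon;p_m)$ is computed with $\eta=\eta_m^\varepsilon$. Put $w_j=w(|\eta_j^*|)$.

**Proposition 2.** *Let $w$ be finite and $C^1$ near each $|\eta_j^*|$. Assume (B1)–(B4) for the penalties $p(\cdot,\eta^*)$ and $p_m(\cdot,\eta_m^0)$, with the $s_m'$ uniformly bounded. Assume also that $v_j=0$ whenever $\eta_j^*=0$ and $\theta_j^*\ne0$. Then the joint limit of $D$ and the limiting influence function of the second stage exist. Their second block is zero and their first block is $-M_{11}^{-1}(\psi_1(z,\theta^*)+\phi)$, where*

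$$\phi_j=\lambda\operatorname{sgn}(\theta_j^*)\big\{w_j+w'(|\eta_j^*|)\operatorname{sgn}(\eta_j^*)\,v_j\big\}.$$

*If both unsmoothed stages have unique minimizers for small $\varepsilon$, this is also Hampel's influence function.*

This is the corrected form of Proposition 5 in [1]. The condition on $v$ is automatic for a lasso type first stage. All three smoothings of Remark 2.1 have uniformly bounded derivatives.

## 4. Counterexamples

### 4.1. Dependence on the smoothing

Let $\Theta=(-2,2)$, $K=[-1,1]$, $L(z,\theta)=(z-\theta)^2/2$ and $F=N(\mu,1)$ with $|\mu|<1$. The first-order condition is $\theta+p_m'(\theta)=\mu+\varepsilon(z-\mu)$, so

$$\mathrm{IF}_{p_m}=\frac{z-\mu}{1+p_m''(T(F;p_m))}. \tag{4.1}$$

In the first two examples $\mu=0$, and every penalty is even and nondecreasing in $|\theta|$. Hence the unique minimizer is $0$, and (A1)–(A3) of [1] hold.

*Sobolev convergence is not sufficient.* Take $p=0$ and $p_m(\theta)=am^{-2}\log\cosh(m\theta)$ with $a\ge0$. Then $p_m$ and $p_m'$ tend to zero uniformly. The second derivative $a/\cosh^2(m\theta)$ tends to zero in $L^k$ for every $k<\infty$. So $p_m\to p$ in $W^{2,k}(\Theta)$, yet $\mathrm{IF}_{p_m}=z/(1+a)$ depends on $a$. This refutes Proposition 1 of [1]. The step that fails in its proof is the claim that the Hessians along two sequences approach each other.

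*The two smoothings of [1] disagree.* The lasso penalty $p(\theta)=|\theta|$ is not in $W^{2,2}$, so one might hope that another mode of convergence was intended. Let $s_m$ be (2.6). The proof of Proposition 2 in [1] uses $p_m=s_m$, which gives

$$\mathrm{IF}_{p_m}=\frac{z}{1+m/2}\to0.$$

The proof of Proposition 3, applied to a group of size one, uses $p_m(\theta)=\sqrt{s_m(\theta^2)}$. Since $s_m(\theta^2)=s_m(0)+O(\theta^4)$ with $s_m(0)>0$, we have $p_m''(0)=0$. Hence $\mathrm{IF}_{p_m}=z$ for every $m$. No mode of convergence that admits both sequences can give uniqueness. Here (B1)–(B3) hold, and the second sequence satisfies (B4)(i) but not (B4)(ii).

*Condition (B4)(ii) is sharp.* Let $p_m=s_m$ be any convex even smoothing that satisfies (B4)(i) but not (B4)(ii). Along a subsequence there are points $t_m$ with $|s_m'(t_m)|\le c<1$ and $s_m''(t_m)\le C$. Convexity and (i) force $t_m\to0$. Now $t_m$ is the minimizer for $\mu_m=t_m+s_m'(t_m)$, and $\limsup|\mu_m|\le c$. At $z=2$, (4.1) gives $\mathrm{IF}_{p_m}\ge1/(1+C)$ for large $m$, whereas (2.5) is zero. So for convex smoothings, (ii) is necessary if the convergence to (2.5) is to be locally uniform in $\mu\in(-1,1)$.

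### 4.2. Failure without strict complementarity

Even with the smoothing (2.6), the lasso formula can fail without (B3). Let $\Theta$ be the disc of radius 10 about the origin in $\mathbb R^2$ and $K$ the closed unit disc. Let $p$ be the $\ell_1$ norm, let $F$ have mean $\mu=(1,1)^T$, and take

$$L(z,\theta)=\tfrac12\theta^TM\theta-z^T\theta,\qquad M=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$

All the problems are strictly convex and $\theta^*=0$. Proposition 2 of [1] therefore predicts a zero limit. In (B3) we have equality instead of strict inequality.

Write $T(F;p_m)=(x,y)^T$, $\alpha=2/(e^{mx}+1)$ and $\beta=2/(e^{my}+1)$. The first-order condition is $M(x,y)^T=(\alpha,\beta)^T$, that is,

$$x=5\alpha+2\beta,\qquad y=2\alpha+\beta.$$

Hence $x>2y>0$ and $\alpha<\beta<1$, so that

$$e^{-my}\le\beta\le y\le3\beta\le6e^{-my}.$$

By Lemma 1, $y\to0$. It follows that $my\to\infty$ and $my^2\le6my\,e^{-my}\to0$. Therefore

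$$s_m''(x)\le2me^{-2my}\le2my^2\to0,\qquad s_m''(y)=\tfrac m2\beta(2-\beta)\ge my/6\to\infty.$$

Consequently

$$\mathrm{IF}_{p_m}=\big(M+\operatorname{diag}\{s_m''(x),s_m''(y)\}\big)^{-1}(z-\mu)\to\operatorname{diag}\{1,0\}\,(z-\mu),$$

which is not identically zero. Equation (7.4) of [1] misses this because it evaluates $\nabla^2p_m$ at $\theta^*$ rather than at $T(F;p_m)$.

## 5. Connections to distribution theory

Proposition 6 of [1] describes (2.3) as the distributional derivative of $\tau(\varepsilon)=T(F_\varepsilon)$ evaluated at zero. A distribution need not have point values, so this requires a definition. We use the one-sided form of the definition of Łojasiewicz [6], which tests against functions concentrating at the point.

**Proposition 3.** *Under the hypotheses of Proposition 1, let $\ell$ be the joint limit of $D$ and let $\tau'$ be the distributional derivative of $\tau$. For every $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi=1$,*

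$$\lim_{h\downarrow0}\big\langle\tau',h^{-1}\varphi(\cdot/h)\big\rangle=\ell.$$

## 6. Discussion

The proof of Theorem 1 uses compactness, the mean value theorem and continuity of matrix inversion. It needs no implicit function theorem, set-valued analysis, subdifferential calculus or partitioned inverse. It also needs no rate of convergence for the smoothed minimizers, and no proof that the support is stable under contamination. The reason is that the first-order condition bounds the *slope* of $s_m$ at the minimizer, and (B4)(ii) turns that bound directly into large curvature.

Some cases remain outside our results. For continuous penalties not of the form (2.4), Proposition 1 is conditional on the joint limit. Section 4.1 shows that some condition is unavoidable there. Among two-stage estimators we have treated only the adaptive lasso with finite weights.

## 7. Proofs

### Proof of Lemma 1

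If $\theta_n$ minimizes $\Lambda_n$, then $\Lambda(\theta_n)\le\min_K\Lambda+2\sup_K|\Lambda_n-\Lambda|$. So every limit point of $\{\theta_n\}$ in the compact set $K$ is the minimizer of $\Lambda$. ∎

### Proof of Proposition 1

Let $\ell$ be the joint limit and let $\delta>0$. Then $\|D(m,\varepsilon)-\ell\|\le\delta$ for all large $m$ and small $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\|\mathrm{IF}_{p_m}-\ell\|\le\delta$. Letting $m\to\infty$ instead gives $\|\{T(F_\varepsilon)-T(F)\}/\varepsilon-\ell\|\le\delta$, by Lemma 1. ∎

### Proof of Theorem 1

Write $\theta_m^\varepsilon=T(F_\varepsilon;p_m)$ and $b(\theta)=\psi(z,\theta)-\nabla R(\theta)$. Unless stated otherwise, limits are taken jointly as $m\to\infty$ and $\varepsilon\to0$, with $\varepsilon=0$ allowed.

*Step 1: subtract the first-order conditions.* By (B4)(i), $p_m\to p$ uniformly on $K$, and $\tilde p_m\to\tilde p$ in $C^2$ near $\theta^*$. By Lemma 1, the segment $\sigma$ from $\theta_m^0$ to $\theta_m^\varepsilon$ shrinks to the interior point $\theta^*$. So eventually

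$$\nabla(R+p_m)(\theta_m^\varepsilon)=-\varepsilon\,b(\theta_m^\varepsilon). \tag{7.1}$$

Subtracting the same equation at $\varepsilon=0$ gives

$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}+B\end{pmatrix}(\theta_m^\varepsilon-\theta_m^0)=-\varepsilon\,b(\theta_m^\varepsilon). \tag{7.2}$$

By the mean value theorem, each row of $A$ is the corresponding row of $\nabla^2(R+\tilde p_m)$ at some point of $\sigma$. Hence $A\to S$. The matrix $B$ is the average over $\sigma$ of the Hessian of the null-group terms. It is symmetric, with one diagonal block for each null group.

*Step 2: $B^{-1}\to0$.* Fix a null group $g$, and let $r=\|\theta_{(g)}\|$ at either endpoint of $\sigma$. Taking norms in the $g$th block of (7.1) gives

$$|f_g'(s_m(r))|\,|s_m'(r)|\to\|\nabla_{(g)}(R+q)(\theta^*)\|.$$

Since $s_m(r)\to0$, (B3) provides a fixed $c\in(0,1)$ such that eventually $|s_m'(r)|\le c$ at both endpoints. Let $\rho$ be the larger of the two values of $r$.

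Once $\kappa_m(c)>0$, the function $s_m'$ can cross the levels $\pm c$ only upwards. As $s_m'(0)=0$ and $|s_m'(\rho)|\le c$, it follows that $|s_m'|\le c$ on all of $[0,\rho]$. On that interval $h=f_g\circ s_m$ therefore satisfies, uniformly,

$$h''=f_g'(s_m)\,s_m''+f_g''(s_m)\,(s_m')^2\ge\tfrac12f_g'(0)\,\kappa_m(c)-O(1)\to\infty.$$

Since $h$ is even and $C^2$, the map $x\mapsto h(\|x\|)$ is $C^2$. At $\|x\|=t$, each eigenvalue of its Hessian is $h''(t)$ or $h'(t)/t$, the latter read as $h''(0)$ at $t=0$. Because $h'(0)=0$, both are values of $h''$ on $[0,t]$. Since $\|\theta_{(g)}\|\le\rho$ along $\sigma$, the smallest eigenvalue of $B$ tends to infinity.

*Step 3: rescale.* For $\varepsilon>0$, divide (7.2) by $\varepsilon$ and multiply its second block row by $B^{-1}$:

$$\begin{pmatrix}A_{11}&A_{12}\\B^{-1}A_{21}&I+B^{-1}A_{22}\end{pmatrix}D(m,\varepsilon)=-\begin{pmatrix}b_1(\theta_m^\varepsilon)\\B^{-1}b_2(\theta_m^\varepsilon)\end{pmatrix}.$$

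The matrix tends to $\begin{pmatrix}S_{11}&S_{12}\\0&I\end{pmatrix}$, which is invertible by (B2). Hence

$$D(m,\varepsilon)\to\begin{pmatrix}-S_{11}^{-1}b_1(\theta^*)\\0\end{pmatrix}.$$

In the limit, the first block of (7.1) gives $-\nabla_1R(\theta^*)=\nabla_1\tilde p(\theta^*)$. So this joint limit is (2.5).

The convergence of the rescaled matrix also shows that, for large $m$, the matrix in (7.2) is invertible at $\varepsilon=0$. Fix such an $m$. By Lemma 1 and (B1), that matrix and $b(\theta_m^\varepsilon)$ are continuous at $\varepsilon=0$. So $\mathrm{IF}_{p_m}=\lim_{\varepsilon\downarrow0}D(m,\varepsilon)$ exists, and it tends to the joint limit as $m\to\infty$. The last assertion follows from Proposition 1. ∎

### Proof of Proposition 2

Put $\omega_j^\varepsilon=w(s_m(\eta_{m,j}^\varepsilon))$. Then $\omega_j^\varepsilon\to w_j$, so Lemma 1 gives $\theta_m^\varepsilon\to\theta^*$. Subtracting the first-order conditions yields (7.2) for the penalty $\lambda\sum_j\omega_j^0s_m(\theta_j)$, with the $j$th coordinate of $b$ increased by

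$$e_j=\lambda\,s_m'(\theta_{m,j}^\varepsilon)\,\frac{\omega_j^\varepsilon-\omega_j^0}{\varepsilon}
=\lambda\,s_m'(\theta_{m,j}^\varepsilon)\,w'(s_m(\xi_j))\,s_m'(\xi_j)\,\frac{\eta_{m,j}^\varepsilon-\eta_{m,j}^0}{\varepsilon}.$$

Here $\xi_j$ lies between $\eta_{m,j}^0$ and $\eta_{m,j}^\varepsilon$. By Theorem 1 the last quotient tends to $v_j$, so every $e_j$ is eventually bounded. If $\theta_j^*\neq0$, then

$$e_j\to\lambda\operatorname{sgn}(\theta_j^*)\,w'(|\eta_j^*|)\operatorname{sgn}(\eta_j^*)\,v_j.$$

This follows from (B4)(i) when $\eta_j^*\ne0$, and from $v_j=0$ otherwise.

If $\theta_j^*=0$, then at both endpoints of $\sigma$ the first-order condition gives $|s_m'(\theta_j)|\to|\partial_jR(\theta^*)|/(\lambda w_j)<1$. So Step 2 applies and $B^{-1}\to0$. Step 3, with $A\to M$, gives the stated joint limit. For fixed large $m$, each $e_j$ converges as $\varepsilon\downarrow0$, so $\mathrm{IF}_{p_m}$ exists as before. The last assertion follows as in Proposition 1, with Lemma 1 applied once to each stage. ∎

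### Proof of Proposition 3

By Lemma 1, $\tau$ is continuous for small $\varepsilon\ge0$, so it defines a distribution. By Proposition 1, $\{\tau(ht)-\tau(0)\}/h\to t\ell$ uniformly on the support of $\varphi$. Since $\int\varphi'=0$,

$$\big\langle\tau',h^{-1}\varphi(\cdot/h)\big\rangle=-\int\frac{\tau(ht)-\tau(0)}h\,\varphi'(t)\,dt\to-\ell\int t\varphi'(t)\,dt=\ell.\qquad∎$$
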